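# Tracing Members of a Non-probability Sample Through Replicated Mass Imputation

Claude

*Autonomous unpublished manuscript*

**Summary.** A mass-imputed probability sample can be published with $L$ columns of bootstrap imputations, so that users can estimate variances while the non-probability training sample is withheld. We ask how large $L$ can be before the file reveals who was in the training sample. Consider normal linear regression imputation with $n$ training records and $p\asymp n^{\alpha}$ covariates, where $0<\alpha<1$ and $1/\alpha$ is not an integer. We prove that the critical number of replicates has exact order $(n/p)^r$, with $r=\lceil 1/\alpha\rceil$. Well below this number no test does appreciably better than guessing, although no noise has been added. Well above it, the $r$th cumulant of the replicates identifies a participant from his or her covariates alone. If the resampling seed is published, slightly more than $(n/p)\log n$ replicates suffice for identification.

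## 1. Introduction

Mass imputation fits a prediction model to a non-probability sample $B$ and fills in the study variable throughout a probability sample $A$. Building on Kim and Rao (2012), Kim, Park, Chen and Wu (2021) proposed a bootstrap suited to public release. The agency resamples $B$, refits the model and appends the new imputations to the file for $A$, repeating this $L$ times. Users then obtain valid variance estimates without seeing $B$.

For variance estimation, a larger $L$ is always better. Each column, however, is one more measurement of the withheld records. Kim et al. (2021) did not study confidentiality, and it is natural to ask when their file begins to disclose $B$.

Several lines of work bear on this question. Lu and Sitter (2008) showed that replicate weights can expose the clusters of a survey design. Homer et al. (2008), Sankararaman et al. (2009) and Dwork et al. (2015) showed that a person can be traced from published means once their number is comparable to the sample size. Aubinais et al. (2025) bounded the risk from a single fit based on empirical means.

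For resampled fits, the noise-free guarantee of Liu et al. (2021) rests on the chance that a record is never drawn, which vanishes as $L$ grows. Wang et al. (2022) and Sohn and Ročková (2026) obtained private bootstraps by adding noise. The closest question is that of Min and Shen (2026), who found that a noisily trained generator of fixed dimension can release of order $n^2$ synthetic records. Their intruder knows all other training records, whereas ours knows only their distribution. To our knowledge, no threshold is known for the ordinary bootstrap.

In this paper we determine the threshold for the procedure of Kim et al. (2021) with a linear model. The upper and lower bounds match with no logarithmic gap, and the exponent jumps each time $p$ passes $n^{1/2},n^{1/3},n^{1/4},\ldots$. The main work is to rule out every possible test below the threshold. This requires approximating a slightly smoothed bootstrap distribution in relative entropy, to arbitrary order and in polynomially growing dimension.

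Three ingredients are borrowed. Cumulants are the standard means of finding components in overcomplete independent component analysis (Anandkumar et al., 2014). Dividing mutual information among records is familiar in learning theory (Xu and Raginsky, 2017; Bu et al., 2020). Squaring a smoothed density by means of two independent copies follows Reeves (2017). His bound is for a first-order normal approximation and grows exponentially with the dimension, so it does not suffice here.

Section 2 defines the file and its risk, Section 3 describes the test, and Section 4 gives the main results. Section 5 examines two variants of the release. Section 6 evaluates the rates for the Pew Research Centre (PRC) sample, and Section 7 concludes. All proofs are in the Supplementary Material that follows.

## 2. Problem Setup

Sample $B$ consists of records $D_i=(x_i,y_i)$, $i=1,\ldots,n$, with $x_i\in\mathbb R^p$. Sample $A$ has covariates $z_a\in\mathbb R^p$, $a=1,\ldots,n_A$. Let $\hat\beta^{(0)}=\hat\beta$ be the least squares estimate from $B$. For $k\ge1$, let $\hat\beta^{(k)}$ be the estimate from the $k$th resample of size $n$ drawn with replacement, in which record $i$ appears $W_{ki}$ times. Singular fits may be defined arbitrarily.

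The published imputations are
$$
\mathcal F_L=\big\{[z_a^\top\hat\beta^{(k)}]_\delta:\ 1\le a\le n_A,\ 0\le k\le L\big\},
$$
where $[\cdot]_\delta$ denotes rounding to the nearest multiple of $\delta$. Table 1 summarizes the release.

**Table 1.** Structure of the release

| Sample | Published | Withheld |
|---|---|---|
| $A$ | covariates, weights, replicate weights, $\mathcal F_L$ | nothing |
| $B$ | the size $n$ | records $D_i$, counts $W_{ki}$ |

We let $n\to\infty$ under the following conditions, with $K\ge1$ and $d>0$ fixed.

**(C1)** The records are independent draws from a law $P$ under which $y=x^\top\beta_0+e$, with $e\sim N(0,1)$ independent of $x$. Moreover, $E(xx^\top)=I_p$, $E\exp\{(v^\top x)^2/K^2\}\le2$ for all unit vectors $v$, and $p/|x|^2=O_p(1)$.

**(C2)** Sample $A$ and all its weights are independent of $B$ and its resamples, and are treated as fixed. We have $n_A\le n^K$, and the eigenvalues of $n_A^{-1}\sum_a z_az_a^\top$ lie in $[1/K,K]$.

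**(C3)** The printing precision is $\delta=n^{-d}$.

Here $P$ is the distribution of participants, which may differ from that of the population. The identity matrix and the unit variance only fix the coordinates and the units. Covariates may be dependent or discrete and may include an intercept. The constant $d$ may be arbitrarily large.

An intruder knows $P$, holds a target record, and wishes to decide whether the target took part. Let $D_0$ be a further independent draw from $P$. The *disclosure risk* is
$$
\mathcal R_L=\sup_{0\le\varphi\le1}\big\{E\varphi(D_1,\mathcal F_L)-E\varphi(D_0,\mathcal F_L)\big\}. \tag{1}
$$
This total variation distance is the largest difference between the power and the size of a membership test. It also bounds how much more likely any guess about a person's response is to succeed because that person took part. It is nondecreasing in $L$.

## 3. The Cumulant Test

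Fix an integer $r\ge2$. If $L>n^r$, discard the excess columns and set $L=n^r$. For a target with covariates $x\ne0$, put $v=x/|x|$ and proceed as follows.

**Step 1.** Regress column $k$ of the file on the $z_a$ to obtain coefficients $b_k$, $k=0,\ldots,L$.

**Step 2.** Compute the $r$th cumulant $S$ of the empirical distribution of $\sqrt n\,v^\top(b_k-b_0)$, $k=1,\ldots,L$.

**Step 3.** Let $\mu(x)$ be a median of $S$ for a non-participant with covariates $x$, which can be simulated from $P$. Declare membership if
$$
|S-\mu(x)|>t_n,\qquad t_n=\{s_n(p/n)^{r/2}\}^{1/2},\qquad s_n=n^{(1-r)/2}+L^{-1/2}. \tag{2}
$$

The motivation is as follows. To first order, a replicate is $n^{-1/2}\sum_i(W_{ki}-1)x_ie_i$. The counts are nearly Poisson with mean one, and every cumulant of that law equals one. A participant therefore contributes about $(p/n)^{r/2}$ to the $r$th cumulant in his or her own direction. This must exceed both the fluctuation $n^{(1-r)/2}$ due to the other records and the Monte Carlo error $L^{-1/2}$. The two requirements are $p^r\gg n$ and $L\gg(n/p)^r$.

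## 4. Main Theory

The first theorem bounds the performance of all tests, whatever their computational cost.

**Theorem 1.** *Assume (C1)–(C3), and fix an integer $r\ge2$ and $\epsilon>0$. Suppose that $p\le n^{1/(r-1)-\epsilon}$, and, if $r=2$, that $p\ge n^{1/2}$. Then, for all $L\ge1$,*
$$
\mathcal R_L\le C\{L(p/n)^r\}^{1/2}+Cn^{-\epsilon/4},
$$
*where $C$ depends only on $K,d,r,\epsilon$.*

The proof starts from a general inequality. Write $D=(D_1,\ldots,D_n)$, and let $\mathcal M$ be a release whose law given $D$ does not depend on the order of the records. By Pinsker's inequality and the independence of the records, its risk satisfies
$$
\mathcal R(\mathcal M)^2\le \tfrac12 I(D_1;\mathcal M)\le \frac{I(D;\mathcal M)}{2n}, \tag{3}
$$
where $I$ is mutual information. The first $r-1$ bootstrap cumulants can be described with $O(p^{r-1}\log n)$ bits. We show that, once they are known, each replicate adds only $O(p^rn^{1-r})$ bits.

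The second theorem shows that the cumulant test attains this bound.

**Theorem 2.** *Assume (C1)–(C3), and fix an integer $r\ge2$ and $\epsilon>0$. Suppose that $p\le n^{1-\epsilon}$ and $d\ge r/2$. If $p^r/n\to\infty$ and $L(p/n)^r\to\infty$, then both error probabilities of the test (2) tend to zero. In particular, $\mathcal R_L\to1$.*

**Corollary.** *Assume (C1)–(C3) with $d\ge r/2$, and suppose that $p^r/n\to\infty$ and $p\le n^{1/(r-1)-\epsilon}$. For every fixed $\rho\in(0,1)$,*
$$
\max\{L:\mathcal R_L\le\rho\}\asymp(n/p)^r .
$$

The lower bound follows from Theorem 1. If the upper bound failed, Theorem 2 would give $\mathcal R_L\to1$ along a subsequence on which $\mathcal R_L\le\rho$.

**Table 2.** Critical number of replicates when $p\asymp n^\alpha$

| Range of $\alpha$ | Disclosing cumulant | Critical $L$ | Range of its exponent in $n$ |
|---|---|---|---|
| $(1/2,\,1)$ | second | $(n/p)^2$ | $(0,\,1)$ |
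| $(1/3,\,1/2)$ | third | $(n/p)^3$ | $(3/2,\,2)$ |
| $(1/4,\,1/3)$ | fourth | $(n/p)^4$ | $(8/3,\,3)$ |

Table 2 shows the first three steps. The exponent is discontinuous: it falls from $3/2$ to $1$ as $\alpha$ passes $1/2$. For $\alpha>1/2$, fewer replicates than records disclose membership, although the original imputations alone do not. At the other extreme, if $p=n^{o(1)}$, Theorem 1 applies for every $r\ge3$, and any polynomial number of replicates is asymptotically safe.

## 5. Public Seeds and Normal Replicates

An agency might publish its code and random seed for reproducibility. The intruder then knows the counts $W_{ki}$, but not which row, if any, belongs to the target. The influence of each row can now be estimated, as in Efron (2014), by
$$
\psi_i=L^{-1}\sum_{k=1}^L(W_{ki}-1)\sqrt n\,(b_k-b_0),
$$
where we use at most $n$ replicates. In the manner of Dwork et al. (2015), declare membership if $|x^\top\psi_i|>K(2\log n)^{1/2}|\psi_i|$ for some $i$.

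**Theorem 3.** *Assume (C1)–(C3) with $d\ge1$ and $p\le n^{1-\epsilon}$. If $p/\log n\to\infty$ and $Lp/(n\log n)\to\infty$, then both error probabilities of this test tend to zero.*

For $p\asymp\log^3 n$, for example, publishing the seed lowers the critical number of replicates from superpolynomial to $o(n)$.

In the opposite direction, the steps with $r\ge3$ arise from cumulants that variance estimation does not need. Suppose the agency rounds the entries of $\hat\beta$, and of a square root of its estimated covariance matrix, to a fixed grid of polynomial size. If it draws the replicate coefficients from the corresponding normal law, then (3) gives a squared risk of $O(p^2\log n/n)$ for every $L$.

## 6. Application to the PRC Setting

Kim et al. (2021) analysed a PRC sample with $n=9{,}301$, using $L=5{,}000$ replicates and models with up to $p=20$ coefficients. Here $p^2=400$ is far below $n$, while $p^3=8{,}000$ is close to it. The third cumulant is thus the first that could be strongly informative, and its scale is $(n/p)^3\approx10^8$ replicates. With a public seed the scale is $(n/p)\log n\approx4{,}250$, which is comparable to the number they used.

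These figures are orders of magnitude only. The constants have not been evaluated, and the PRC responses are not normal. They suggest that at such sizes the secrecy of the seed matters far more than the choice of $L$.

## 7. Concluding Remarks

The confidentiality of a replicated mass imputation is governed by the lowest-order cumulant tensor that has many more entries than there are training records. The guarantee is an average over participants. It is not differential privacy, and it does not protect against an intruder who knows all the other records.

The proof of Theorem 1 uses normal errors and does not cover logistic imputation. That extension, the sharp constants, and the transitions near $p=n^{1/r}$ remain open.

## Supplementary Material

### S.1 Notation and a good event

Throughout, $p\le n^{1-\epsilon}$ and $n$ is large. Constants $C$ depend only on the fixed parameters. A quantity is *negligible* if it is $O(n^{-m})$ for every fixed $m$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\phi$ for the law $N(0,I_p)$, and $\|\cdot\|_\phi$ for the norm of $L^2(\phi)$. Expectations and joint cumulants given $D$ are denoted by $E^*$ and $\kappa^*$.

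Let $X$, $H$ and $e$ be the design matrix, hat matrix and error vector of $B$. For $c\in\mathbb R^n$, put $M(c)=n^{-1}\sum_ic_ix_ix_i^\top$ and $\bar c=n^{-1}\sum_ic_i$. Products of vectors are taken entrywise.

For one resample with counts $W$ and estimate $\hat\beta^*$, put $\xi=W-\mathbf 1$, $G=M(\mathbf 1)$ and $G_W=M(W)$. Then $Z=\sqrt n(\hat\beta^*-\hat\beta)$ equals $\Lambda_We$, where
$$
\Lambda_W=n^{-1/2}\{G_W^{-1}X^\top{\rm diag}(W)-G^{-1}X^\top\}=n^{-1/2}G_W^{-1}X^\top{\rm diag}(\xi)(I-H).
$$
For two resamples it follows that
$$
\Lambda_W\Lambda_{\tilde W}^\top=G_W^{-1}\{M(\xi\tilde\xi)-M(\xi)G^{-1}M(\tilde\xi)\}G_{\tilde W}^{-1}. \tag{S1}
$$

Fix $c$ with $|c|^2\le5n$ and $\max_i|c_i|\le\log^2n$, and let $0\le u\le n/\log^4n$. With probability at least $1-4e^{-u}$,
$$
\|M(c)-\bar cI\|\le C\sqrt{(p+u)/n},\qquad |{\rm tr}\,M(c)-p\bar c|\le Cp\sqrt{u/n}. \tag{S2}
$$
This is Bernstein's inequality for weighted sums (Vershynin, 2018, Theorem 2.8.2). It is applied to the subexponential variables $(v^\top x_i)^2$, over a $1/4$-net of at most $9^p$ unit vectors, and to $|x_i|^2/p$.

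Put $\ell=\log^6n$. Call $W$ *tame* if
$$
\max_iW_i\le\log n,\qquad \sum_i\xi_i^4\le5n,\qquad \Big|n^{-1}\sum_i\xi_i^2-1\Big|\le\sqrt{\ell/n}.
$$
For independent Poisson(1) counts, $E\xi_i^2=1$ and $E\xi_i^4=4$. Truncation at $\log n$ and Hoeffding's inequality then show that tameness fails with negligible probability. Multinomial counts are Poisson counts conditioned on an event of probability of order $n^{-1/2}$, so the same holds for them.

Let $\gamma=C_0\sqrt{(p+\ell)/n}$, and define the following event, which depends only on $(X,W)$:
$$
\mathcal G=\big\{W\text{ is tame},\ \ \max(\|G-I\|,\|G_W-I\|,\|\Lambda_W\Lambda_W^\top-I\|)\le\gamma\big\}.
$$
Apply (S2) with $u=\ell$ and $c=\mathbf 1,\xi,\xi^2$, and then use (S1). For a large constant $C_0$, this shows that $P(\mathcal G^c)$ is negligible.

Define $Y=(1-\gamma)Z$ on $\mathcal G$. Off $\mathcal G$, let $Y$ be an independent draw from $\phi$. Given $(X,W)$, the vector $Y$ is centred normal, with
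$$
(1-3\gamma)I\preceq{\rm Cov}(Y\mid X,W)\preceq I. \tag{S3}
$$

Finally, fix $d'>0$ and put $\tau=n^{-d'}$ and $\lambda=(1-\tau^2)^{1/2}$. Let $V=\lambda Y+\tau\zeta$, with $\zeta\sim\phi$ independent of everything else. Write $P_D$ for the law of $V$ given $D$, and $f=dP_D/d\phi$. The smoothing is only a device of the proof and is removed in S.5.

### S.2 The Hermite expansion of the bootstrap density

Let $f_{\le J}$ be the projection of $f$, in $L^2(\phi)$, on the polynomials of degree at most $J$.

**Lemma 1.** *(a) $\log E\|f\|_\phi^2\le C(1+p^2/n)$.*

*(b) If $p\le n^{1/2-\epsilon}$, then $E\|f-f_{\le J}\|_\phi^2\le Cn^{-\epsilon(J+1)/2}$ for each fixed $J\ge0$.*

*Proof.* Let $h_\nu$, $\nu\in\mathbb N_0^p$, be the orthonormal Hermite polynomials. Since $P_D$ is a finite mixture of normal laws with covariance $\tau^2I$ or $I$, we have $f\in L^2(\phi)$. Its coefficients are $\lambda^{|\nu|}E^*h_\nu(Y)$.

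Let $(\tilde W,\tilde Y)$ be a conditionally independent copy of $(W,Y)$ given $D$. The degree-$j$ part of $f$ has expected squared norm $\lambda^{2j}EF_j$, where
$$
F_j=E\Big\{\sum_{|\nu|=j}h_\nu(Y)h_\nu(\tilde Y)\ \Big|\ X,W,\tilde W\Big\}.
$$

Let $\Pi$ be the $2p\times2p$ matrix that swaps the two blocks of coordinates. Mehler's formula states that, for $|t|<1$, the sum $\sum_\nu t^{|\nu|}h_\nu(y)h_\nu(\tilde y)$ is the density of $N(0,I+t\Pi)$ relative to $N(0,I_{2p})$. At $y=\tilde y$ it equals $(1-t^2)^{-p/2}\exp\{t|y|^2/(1+t)\}$. Using $|ab|\le(a^2+b^2)/2$ and (S3), we obtain
$$
\sum_jt^j|F_j|\le(1-t)^{-p},\qquad0\le t<1. \tag{S4}
$$
This bound justifies the interchanges of sums and expectations below.

Given $(X,W,\tilde W)$, the pair $(Y,\tilde Y)$ is $N(0,I+\Delta)$ for some $\Delta$. Let $R$ be the off-diagonal block of $\Delta$. For small $t$, a Gaussian integral gives
$$
F(t):=\sum_jF_jt^j=\det(I-t\Pi\Delta)^{-1/2}.
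$$
Expand the logarithm of the determinant and use ${\rm tr}(\Pi\Delta)=2\,{\rm tr}R$. On the complex disc $|t|\|\Delta\|\le1/2$, the function $F$ is then analytic and
$$
|F(t)|\le\exp\{|t|\,|{\rm tr}R|+2p|t|^2\|\Delta\|^2\}. \tag{S5}
$$

We next bound $R$. If either resample fails $\mathcal G$, then $R=0$, and we set $U=0$. Otherwise let $U$ be the least $u\ge0$ such that
$$
\|M(\xi\tilde\xi)\|\le C_1\sqrt{(p+u)/n},\qquad|{\rm tr}\,M(\xi\tilde\xi)|\le C_1p\sqrt{u/n}.
$$
If both resamples are tame, then $c=\xi\tilde\xi$ meets the requirements of (S2). Given a tame $W$, the mean $\bar c=n^{-1}\sum_i\xi_i\tilde W_i$ is an average of $n$ independent centred variables, each bounded by $\log n$ and with variance at most 2. For a large $C_1$, Bernstein's inequality and (S2) therefore give
$$
P(U>u)\le6e^{-u},\qquad0\le u\le u_1:=p\log^2n.
$$
By (S4) at $t=\lambda^2$, the event $\{U>u_1\}$ contributes at most $6e^{-u_1}\tau^{-2p}$ to $\sum_j\lambda^{2j}E|F_j|$. This is negligible.

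On $\{U\le u_1\}$, put $\theta^2=(p+\ell+U)/n\le3p\ell/n$. When both resamples satisfy $\mathcal G$, we have $\|M(\xi)\|,\|M(\tilde\xi)\|\le2\gamma$, so (S1) gives $\|R-M(\xi\tilde\xi)\|\le C\theta^2$. Together with (S3), this shows in all cases that
$$
\|\Delta\|\le C\theta,\qquad|{\rm tr}R|\le Cp\sqrt{U/n}+Cp\theta^2.
$$

For (a), take $t=\lambda^2$ in (S5). Since $p\ell/n\to0$, the exponent is at most $U/2+C(1+p^2/n)$. The claim follows because $E(e^{U/2};U\le u_1)\le C$.

For (b), take $|t|=n^{\epsilon/2}$. Each of $|t|\theta$, $|t|p/\sqrt n$ and $|t|^2p\theta^2$ tends to zero uniformly, so $|F(t)|\le e^{1+U/2}$. Cauchy's estimate gives $|F_j|\le n^{-\epsilon j/2}e^{1+U/2}$. Sum over $j>J$ and take expectations. ∎

### S.3 Fluctuations of bootstrap cumulants

**Lemma 2.** *For fixed $j\ge2$ and all non-random unit vectors $v_1,\ldots,v_j$,*
$$
{\rm Var}\{\kappa^*(v_1^\top Y,\ldots,v_j^\top Y)\}\le Cn^{1-j}.
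$$

*Proof.* We use two tools.

The first concerns *networks*. A network is a finite multigraph, with loops allowed, in which each vertex carries a tensor having one index in $\{1,\ldots,p\}$ for each incident half-edge. Its *value* is obtained by multiplying the tensors, equating the two indices on each edge, and summing. Its *cycle rank* is $c=\#\text{edges}-\#\text{vertices}+\#\text{components}$. Merging two vertices raises $c$ by one if they lie in the same component, and leaves $c$ unchanged otherwise.

If the graph has bounded size and each tensor is bounded as a multilinear form on unit vectors, then
$$
|\text{value}|\le Cp^{c}. \tag{S6}
$$
To see this, fix the indices on the $c$ edges outside a spanning forest, which can be done in $p^c$ ways. Each leaf of the forest then carries a vector of bounded length. Absorbing it into its neighbour leaves a bounded multilinear form, and we repeat until only scalars remain.

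The second tool is the product formula of Leonov and Shiryaev (1959). Let $Q_n$ be the empirical measure of $n$ independent draws from $Q$, let $g_1,\ldots,g_N$ be real functions with finite moments, and let $\sigma$ be a partition of $\{1,\ldots,N\}$. Then
$$
\kappa\Big(\prod_{s\in\omega}Q_ng_s:\omega\in\sigma\Big)=\sum_\pi n^{|\pi|-N}\prod_{\omega\in\pi}\kappa_Q(g_s:s\in\omega), \tag{S7}
$$
where $\pi$ ranges over the partitions whose join with $\sigma$ has one block. The powers of $n$ arise because a joint cumulant of $m$ sample means is $n^{1-m}$ times the cumulant under $Q$.

Let $P_n$ and $P_n^*$ be the empirical measures of $B$ and of the resample, and put
$$
\eta_m=\{P_n^*(I-xx^\top)\}^mP_n^*(xe).
$$
On $\mathcal G$, we have $\hat\beta^*-\beta_0=\sum_{m\ge0}\eta_m$. The scalar $v^\top\eta_m$ is the value of a path with $m+1$ vertices, each carrying a $P_n^*$-mean, with $v$ absorbed into the first vertex.

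Fix $m_1,\ldots,m_j$. The corresponding $j$ paths have $N$ vertices in all and $N-j$ edges. Apply (S7), entry by entry, with $Q=P_n$. This writes $\kappa^*(v_1^\top\eta_{m_1},\ldots,v_j^\top\eta_{m_j})$ as a sum over the networks obtained by merging each block of $\pi$. Each such network is connected and has cycle rank $c=N-j-|\pi|+1$, so its coefficient is $n^{1-j-c}$.

Now expand the cumulant at each vertex into products of $P_n$-moments. This splits vertices and so cannot increase the cycle rank. We obtain a fixed linear combination of terms $n^{1-j-c}\Gamma$. Here $\Gamma$ is the value of a network of cycle rank at most $c$ whose vertices carry $P_n$-means.

To bound ${\rm Var}\,\Gamma$, apply (S7) with $Q=P$ to two copies of this network. Each term is $n^{-k}$ times the value of a network obtained by $k\ge1$ mergers, at least one of which joins the two copies. Performing that merger first shows that the cycle rank is at most $2c+k-1$.

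Evaluated at unit vectors, the vertex tensors of this last network are joint cumulants of fixed polynomials in $e$ and in variables $w^\top x$ with $|w|=1$. They are bounded by (C1) and Hölder's inequality. Hence (S6) and $p\le n$ give ${\rm Var}\,\Gamma\le Cp^{2c}/n$, and therefore
$$
{\rm Var}\{\kappa^*(\sqrt n\,v_1^\top\eta_{m_1},\ldots,\sqrt n\,v_j^\top\eta_{m_j})\}\le Cn^j\max_{c\ge0}n^{2(1-j-c)}p^{2c}n^{-1}=Cn^{1-j}. \tag{S8}
$$

It remains to truncate the series. Put
$$
Y^\circ=(1-\gamma)\sqrt n\Big\{\sum_{m\le m_0}\eta_m-(\hat\beta-\beta_0)1_{\{\|G-I\|\le\gamma\}}\Big\}.
$$
The subtracted term is constant given $D$ and does not affect cumulants of order $j\ge2$. By (S8), the lemma holds with $Y^\circ$ in place of $Y$.

On $\mathcal G$, we have $|Y-Y^\circ|\le\gamma^{m_0+1}\sqrt n|\eta_0|$. Every fixed $L^q$ norm of $|\eta_0|$ is $O(\sqrt p)$, those of $|Y|$ and $|Y^\circ|$ are at most polynomial in $n$, and $P(\mathcal G^c)$ is negligible. For a large fixed $m_0$, the $L^{2j}$ norm of $|Y-Y^\circ|$ is therefore at most $n^{-j}$.

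By (S3), each $v_i^\top Y$ has bounded moments. The inequalities of Hölder and Jensen then show that the bootstrap cumulants of $Y$ and $Y^\circ$ differ by $O(n^{-j})$ in $L^2$. ∎

### S.4 A short description of the bootstrap distribution

**Lemma 3.** *Under the conditions of Theorem 1, there exist an event $\mathcal E$ and a statistic $T$, both symmetric functions of the records, and a family of laws $Q_T$, with the following properties. On $\mathcal E$, the statistic $T$ takes at most $\exp(Cp^{r-1}\log n)$ values, and*
$$
P(\mathcal E^c)\le Cn^{-\epsilon/4},\qquad E\{1_{\mathcal E}\,{\rm KL}(P_D\|Q_T)\}\le Cp^rn^{1-r}.
$$

*Proof.* For $r=2$, let $\mathcal E$ be the whole space, $T$ constant and $Q_T=\phi$. The claim follows from ${\rm KL}(P_D\|\phi)\le\log\|f\|_\phi^2$, Jensen's inequality, Lemma 1(a) and $p^2\ge n$.

Let $r\ge3$, so that $p\le n^{1/2-\epsilon}$ and $\epsilon\le1/2$. Fix $J\ge2r/\epsilon$ and put $\mathcal E=\{\|f-1\|_\phi\le n^{-\epsilon/8}\}$. Lemma 1(b) at degree zero and Markov's inequality give the bound on $P(\mathcal E^c)$.

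Let $\kappa_l$ be the $l$th cumulant tensor of $P_D$ minus that of $\phi$. Let $H_j$ be the $j$th Hermite tensor, and put $c_j=E^*H_j(V)$. Then
$$
f_{\le J}=1+\sum_{j=1}^J\frac{\langle c_j,H_j\rangle}{j!},\qquad\|f_{\le J}-1\|_\phi^2=\sum_{j=1}^J\frac{\|c_j\|_F^2}{j!}.
$$
The $c_j$ are the derivatives at zero of $E^*\exp(t^\top V-|t|^2/2)$, and the $\kappa_l$ are those of its logarithm. The two families are thus linked by the usual moment–cumulant formulas.

Write $f_{\le J}=\Psi(\kappa_1,\ldots,\kappa_J)$, so that $\Psi(0)=1$. The Frobenius norm is multiplicative under tensor products. Hence, on symmetric tensors of Frobenius norm at most one, $\Psi$ is Lipschitz into $L^2(\phi)$ with a constant depending only on $J$. The inverse formulas likewise give $\|\kappa_l\|_F\le Cn^{-\epsilon/8}$ on $\mathcal E$, for $l\le J$.

For $r\le l\le J$, Lemma 2 applied to each of the $p^l$ entries gives
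$$
E\|\kappa_l-E\kappa_l\|_F^2\le Cp^ln^{1-l}\le Cp^rn^{1-r}\le Cn^{-1/2}. \tag{S9}
$$
By Markov's inequality, $\|\kappa_l-E\kappa_l\|_F\le Cn^{-1/4}$ at some point of $\mathcal E$. Consequently $\|E\kappa_l\|_F\le Cn^{-\epsilon/8}$.

Let $T$ consist of $\kappa_1,\ldots,\kappa_{r-1}$ with their entries rounded to multiples of $n^{-r}$. On $\mathcal E$ it takes at most the stated number of values. Put
$$
g=\Psi(T,E\kappa_r,\ldots,E\kappa_J).
$$
Then $\|g-1\|_\phi\le Cn^{-\epsilon/8}$ on $\mathcal E$. Lemma 1(b), (S9) and the Lipschitz property give
$$
E(1_{\mathcal E}\|f-g\|_\phi^2)\le Cp^rn^{1-r}.
$$

The polynomial $g$ may be negative, so put $\bar g=\max(g,1/2)$. Gaussian hypercontractivity states that $\|h\|_{L^q(\phi)}\le(q-1)^{J/2}\|h\|_\phi$ for $q\ge2$ and polynomials $h$ of degree at most $J$ (Janson, 1997, Theorem 5.10). Thus, on $\mathcal E$,
$$
\|\bar g-g\|_\phi^2\le2^{q-2}\int|g-1|^q\,d\phi\le C_qn^{-q\epsilon/8}
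$$
for every $q\ge2$, so this error is negligible.

Let $Q_T$ have density $\bar g/\int\bar g\,d\phi$ relative to $\phi$. Two applications of $\log s\le s-1$ give
$$
{\rm KL}(P_D\|Q_T)=\int f\log\frac f{\bar g}\,d\phi+\log\int\bar g\,d\phi\le\int\frac{(f-\bar g)^2}{\bar g}\,d\phi\le2\|f-\bar g\|_\phi^2 .
$$
Combining the last three displays proves the lemma. ∎

### S.5 Proof of Theorem 1

We may assume that $L\le n^r$, since the bound is trivial otherwise. Take $d'=r+2K+d+3$. Let $\mathcal G_k,Z_k,Y_k,V_k,\zeta_k$ be the objects of S.1 for the $k$th resample.

Put $\mathcal E_1=\mathcal E\cap\{\|G-I\|\le1/2,\ |\hat\beta-\beta_0|\le1\}$. When $\|G-I\|\le1/2$, we have $E(|\hat\beta-\beta_0|^2\mid X)\le2p/n$. Hence $P(\mathcal E_1^c)\le Cn^{-\epsilon/4}$.

Let $\bar\beta$ be the point of $\beta_0+\tau\mathbb Z^p$ nearest to $\hat\beta$. Define an auxiliary release $\mathcal M=(T,\bar\beta,V_1,\ldots,V_L)$ on $\mathcal E_1$, and let $\mathcal M$ be a blank symbol otherwise.

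The information $I(D;\mathcal M)$ is at most the expected relative entropy of the law of $\mathcal M$ given $D$ with respect to any fixed law. Choose the law that is uniform on the blank symbol and the possible values of $(T,\bar\beta)$, and that then draws the $V_k$ independently from $Q_T$. Lemma 3 gives
$$
I(D;\mathcal M)\le Cp^{r-1}\log n+CLp^rn^{1-r}.
$$
By (3), the risk of $\mathcal M$ satisfies the bound of the theorem.

It remains to recover the actual file from $\mathcal M$. Put $\check\beta^{(0)}=\bar\beta$ and
$$
\check\beta^{(k)}=\bar\beta+V_k/\{\lambda(1-\gamma)\sqrt n\},\qquad k\ge1.
$$
Outside an event of negligible probability, every $\mathcal G_k$ holds and every $|\zeta_k|\le\sqrt n$. On $\mathcal E_1$ we then have $|\check\beta^{(k)}-\hat\beta^{(k)}|\le n\tau$ for all $k$. The value $[z_a^\top\check\beta^{(k)}]_\delta$ is therefore correct unless $z_a^\top\hat\beta^{(k)}$ lies within $n\tau|z_a|$ of a rounding boundary. Rows with $z_a=0$ are always correct.

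Condition on $X$ and the $k$th counts, within $\mathcal G_k$; for $k=0$, use $\mathcal G_1$. Then $z_a^\top\hat\beta^{(k)}$ is normal, and by the Gauss–Markov theorem its variance is at least $z_a^\top G^{-1}z_a/n\ge|z_a|^2/(2n)$.

A normal density with standard deviation $s$ sums to at most $1/\delta+1/s$ over any lattice of spacing $\delta$. Such a variable thus falls within $h$ of the lattice with probability at most $2h(1/\delta+1/s)$. By (C2), $|z_a|^2\le Kn^K$. A union bound over all entries of the file gives at most
$$
2(L+1)n_A\,n\tau\big(\sqrt{Kn^K}\,n^d+\sqrt{2n}\big)\le C/n.
$$

Hence $\mathcal F_L$ equals a fixed function of $\mathcal M$, except with probability at most $Cn^{-\epsilon/4}$. Its risk exceeds that of $\mathcal M$ by at most twice this probability. ∎

### S.6 Proof of Theorem 2

Discarding columns beyond $n^r$ preserves the hypotheses. These imply that $L\to\infty$ and $s_n\ll t_n\ll(p/n)^{r/2}$. With probability tending to one, all the $\mathcal G_k$ hold.

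Let $S^\circ$ be the $r$th empirical cumulant of the values $v^\top Y_k/(1-\gamma)$, which equal $v^\top Z_k$ when the $\mathcal G_k$ hold. By (C2), $|b_k-\hat\beta^{(k)}|\le\sqrt K\delta/2$. Rounding therefore changes each value used in Step 2 by at most $\sqrt{Kn}\,\delta\le\sqrt K s_n$.

Under either hypothesis, $v$ is independent of the errors. By (S3), the $v^\top Y_k$ have bounded moments, so their empirical absolute moments are $O_p(1)$. A cumulant is a fixed polynomial in moments, and hence
$$
S=S^\circ+O_p(s_n). \tag{S10}
$$

*Non-participant.* Condition on the target, so that $v$ is fixed. The empirical moments of the $v^\top Y_k$ differ from the bootstrap moments by $O_p(L^{-1/2})$. By Lemma 2, the $r$th bootstrap cumulant differs from its expectation by $O_p(n^{(1-r)/2})$.

These bounds and (S10) are uniform in $v$. Thus $S$ is within $O_p(s_n)$ of a number depending only on $v$, and its median is within $Cs_n$ of that number. It follows that $S-\mu(x)=O_p(s_n)=o_p(t_n)$, so the size tends to zero.

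*Participant.* Now $x=x_1$. When all the $\mathcal G_k$ hold, $v^\top Z_k$ is affine in $e_1$ with slope
$$
n^{-1/2}v^\top(W_{k1}G_{W_k}^{-1}-G^{-1})x_1=n^{-1/2}|x_1|\{W_{k1}-1+O(\gamma\log n)\},
$$
uniformly in $k$. So $S^\circ$ is a polynomial of degree at most $r$ in $e_1$. The coefficient $a_n$ of $e_1^r$ is the $r$th empirical cumulant of these slopes.

The $W_{k1}$ are independent Binomial$(n,1/n)$ variables, whose moments converge to those of Poisson(1). Since $L\to\infty$,
$$
a_n=(|x_1|^2/n)^{r/2}\{1+o_p(1)\}.
$$

Condition on everything except $e_1$, which remains standard normal. This fixes the events $\mathcal G_k$, the polynomial and $\mu(x_1)$. If $|S^\circ-\mu(x_1)|\le2t_n$, then $e_1$ lies within $(2t_n/|a_n|)^{1/r}$ of one of the $r$ complex roots of $S^\circ-\mu(x_1)$. The conditional probability of this is at most $r(2t_n/|a_n|)^{1/r}$, which tends to zero in probability because $p/|x_1|^2=O_p(1)$. Together with (S10), this shows that the power tends to one. ∎

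### S.7 Proof of Theorem 3

Since $p/\log n\to\infty$, restricting to $L\le n$ preserves the hypotheses. For a non-participant, $x$ is independent of the $\psi_i$. By (C1) and a union bound, the size is at most $2/n$.

For a participant, we may suppose by symmetry that the target is in row 1. Let $i_1$ be the first draw of a resample, and let $(W',Y')$ be obtained by replacing that draw with record 1. Exchangeability of the draws gives
$$
E^*(\xi_1Y)=E^*(Y'-Y).
$$
The law of $W'$ is that of $W$ conditioned on an event of probability $1/n$. Both therefore satisfy $\mathcal G$ outside an event of negligible probability, whose contribution is negligible by (S3).

When both satisfy $\mathcal G$, the normal equations give
$$
Y'-Y=(1-\gamma)n^{-1/2}G_{W'}^{-1}(x_1\hat e_1-x_{i_1}\hat e_{i_1}),\qquad\hat e_i=y_i-x_i^\top\hat\beta^*.
$$
Here $G_{W'}^{-1}=I+O(\gamma)$. Given $X$ and the draws, $\hat e_i-e_i$ is centred normal with variance at most $3|x_i|^2/n$. Moreover,
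$$
E^*(x_{i_1}\hat e_{i_1}\mid W)=n^{-1}\sum_iW_ix_i\hat e_i=0.
$$
It follows that $|E^*(\xi_1Y)-n^{-1/2}x_1e_1|=O_p(\gamma\sqrt{p/n})$.

By (S3), the Monte Carlo error in $\psi_1$ has length $O_p(\sqrt{p/L})$, and its component along $v=x_1/|x_1|$ is $O_p(L^{-1/2})$. The rounding error has length $O_p(n^{-1/2})$. Therefore
$$
x_1^\top\psi_1=n^{-1/2}|x_1|^2\{e_1+o_p(1)\},\qquad|\psi_1|=O_p(\sqrt{p/L}).
$$
The ratio $|x_1^\top\psi_1|/|\psi_1|$ is thus at least of order $\sqrt{Lp/n}$ in probability. This dominates $\sqrt{\log n}$, so the power tends to one. ∎
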